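# Monotone Homeomorphisms between Bounded Convex Sets and the Transformation in the General Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex sets can be carried onto one another by a monotone transformation. For two bounded closed convex sets in a separable Hilbert space, one of them compact, we characterize the closed sets of data that extend to a strictly monotone homeomorphism between them, in the weak topologies. This gives a monotone form of Keller's theorem. For two bounded closed convex sets with interior points, a $\nu$-strongly monotone mapping of the first *into* the second can be replaced by a uniformly continuous $\nu'$-strongly monotone mapping *onto* it, whenever $0<\nu'<\nu$. In infinite dimensions, the first homeomorphism cannot always be made strongly monotone, nor the second weakly continuous.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C,D$ are nonempty closed convex subsets of $H$. A *body* is a bounded closed convex set with nonempty interior. The normal cone of $C$ at $p\in C$ is $N_C(p)=\{n\in H:\langle n,x-p\rangle\le0\text{ for all }x\in C\}$. A mapping $T$ from a subset of $H$ into $H$ is called

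(i) monotone if $\langle Tx-Tx',x-x'\rangle\ge0$;

(ii) strictly monotone if this inequality is strict for $x\ne x'$;

(iii) $\nu$-strongly monotone if $\langle Tx-Tx',x-x'\rangle\ge\nu\|x-x'\|^2$;

(iv) $\mu$-inverse strongly monotone if $\langle Tx-Tx',x-x'\rangle\ge\mu\|Tx-Tx'\|^2$;

(v) $\zeta$-inverse strongly $\phi$-monotone if $\langle Tx-Tx',\phi(x)-\phi(x')\rangle\ge\zeta\|Tx-Tx'\|^2$.

Here $x,x'$ range over the domain and $\nu,\mu,\zeta>0$.

Given $B:C\to H$ and a mapping $\phi$ of $C$ onto itself, the general variational inequality [2] asks for $x\in C$ with

$$\langle Bx,\phi(v)-\phi(x)\rangle\ge0,\qquad\forall v\in C.\tag{1}$$

We write $VI(B,\phi,C)$ for its solution set. Pan, Kang, and Kwun [1] approximate a point of this set whose image under $\phi$ solves an equilibrium problem. They take $B$ inverse strongly $\phi$-monotone, and they require $\phi$ to be weakly continuous and strongly monotone with $\phi(C)=C$. We call such a transformation *admissible*.

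Our subject is the transformation itself. Given $C$, $D$, and a possibly empty set $G\subset C\times D$, when is there a strictly or strongly monotone homeomorphism $\phi$ such that

$$\phi(C)=D,\qquad \phi(p)=q\quad\text{for all }(p,q)\in G\,?\tag{2}$$

Two features of [1] lead to this question. First, no way of producing nonlinear admissible transformations is given there, and the exact range condition is easily destroyed by perturbation. Second, after formula (53) of [1], a vector of $N_C(v)$ is used as a normal vector at $\phi(v)$. Rotating a disc through an acute angle shows that the two normal cones can differ. One would like to know what relation between them is forced.

Earlier results meet parts of (2). The extension theorems of Minty [3] and Debrunner and Flor [4] control the domain and the range, but they do not produce bijections; see also [5], and [6] for monotone left inverses. For bodies in $\mathbb R^n$, Brenier's map [7] between the uniform measures is a strictly monotone homeomorphism, by Caffarelli's theorem [8]. Collins and Tong [9] proved that this map and its inverse are Hölder continuous with every exponent below one. They need not be Lipschitz (see [9]), so Brenier's map need not be strongly monotone. It also leaves no freedom to prescribe values. In infinite dimensions, Keller [10] proved that all infinite-dimensional compact convex subsets of Hilbert space are homeomorphic, with no assertion of monotonicity.

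We prove two main results.

- Theorem 5 solves the strictly monotone problem in the weak topologies, for every closed $G$, when $H$ is separable, both sets are bounded, and one is compact. A transversality condition is the only relation forced between the normal cones.
- Theorem 9 shows that, for bodies in any Hilbert space, surjectivity and uniform continuity cost an arbitrarily small part of the strong monotonicity constant. In finite dimensions, values can also be prescribed on compact interior sets. This describes the interior restrictions of admissible transformations and the interior solution sets of (1).

Three examples mark the limits of these results.

Both proofs use Baire's theorem. Obtaining a property and its dual simultaneously by category is an idea of Fabian, Zajíček, and Zizler [11] for norms. Constructing homeomorphisms from closed relations with small fibres is familiar in geometric topology [12].

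## 2. Preliminaries

For $z=(x,y)$ and $z'=(x',y')$ in $H\times H$, put

$$[z,z']=\langle x-x',y-y'\rangle .$$

A subset of $H\times H$ is *monotone* if $[z,z']\ge0$ on it, and *strictly monotone* if $[z,z']>0$ for distinct points. A strictly monotone set is the graph of an injective mapping.

We use the following standard facts [13]. For a nonempty closed convex set $K$, both $\operatorname{proj}_K$ and $I-\operatorname{proj}_K$ are $1$-inverse strongly monotone, and $y-\operatorname{proj}_Ky\in N_K(\operatorname{proj}_Ky)$. A $\mu$-inverse strongly monotone mapping is $1/\mu$-Lipschitz. A finite sum of $\mu_i$-inverse strongly monotone mappings is $(\sum_i\mu_i^{-1})^{-1}$-inverse strongly monotone. A continuous monotone $T:H\to H$ is onto if $\langle Ty,y\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$.

We also use the minimax theorem [14]: a separately continuous concave–convex function on a product of two nonempty compact convex sets in locally convex spaces has a saddle point.

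**Lemma 1** (see [3–5]). *Let $K$ be nonempty, bounded, closed, and convex, and let $\mu\ge0$. Suppose that $G\subset H\times K$ satisfies*

$$\langle p-p',q-q'\rangle\ge\mu\|q-q'\|^2,\qquad\forall (p,q),(p',q')\in G.$$

*For every $a\in H$ there is $b\in K$ such that $G\cup\{(a,b)\}$ has the same property. Consequently, a monotone or $\mu$-inverse strongly monotone mapping from a subset of $H$ into $K$ extends to a mapping $H\to K$ of the same kind.*

*Proof.* We recall the argument. Let $G=\{(p_i,q_i)\}$ be finite. For $y\in\operatorname{conv}\{q_i\}$ and a probability vector $(\pi_i)$, consider

$$\sum_i\pi_i\bigl(\langle a-p_i,y-q_i\rangle-\mu\|y-q_i\|^2\bigr).$$

At $y=\sum_i\pi_iq_i$ this equals $\frac12\sum_{i,j}\pi_i\pi_j(\langle p_i-p_j,q_i-q_j\rangle-\mu\|q_i-q_j\|^2)\ge0$. The minimax theorem gives $b$. Weak compactness of $K$ handles infinite $G$, and Zorn's lemma gives the last assertion. □

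**Lemma 2.** *Let $a=(2x+x')/3$ and $a'=(x+2x')/3$. If a monotone set contains $(x,y)$, $(a,b)$, $(a',b')$, and $(x',y')$, then*

$$\langle x'-x,y'-y\rangle\ge3\langle a'-a,b'-b\rangle .$$

*Proof.* Monotonicity gives $\langle x'-x,b-y\rangle\ge0$ and $\langle x'-x,y'-b'\rangle\ge0$. Add these inequalities. □

**Lemma 3.** *If $\phi$ is a strictly monotone mapping of $C$ onto $D$ and $\phi(p)=q$, then*

$$C\cap(p+N_D(q))=\{p\},\qquad D\cap(q+N_C(p))=\{q\}.\tag{3}$$

*Proof.* For $x\in C\setminus\{p\}$ we have $\langle x-p,\phi(x)-q\rangle>0$, so $x-p\notin N_D(q)$. Apply the same argument to $\phi^{-1}$. □

The next lemma and the first main theorem use the following assumption.

**(S)** $H$ is separable, $C$ and $D$ are bounded, and at least one of them is norm compact. Both sets carry the weak topology.

Under (S), the sets are compact and metrizable, and $\langle x,y\rangle$ is jointly continuous on $C\times D$. On a norm compact set the weak and norm topologies agree.

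**Lemma 4.** *Assume (S). Let $G\subset C\times D$ be closed and strictly monotone. Let $a\in C$ satisfy $a-p\notin N_D(q)$ for all $(p,q)\in G$. Then there are $b\in D$ and $m>0$ such that $[(a,b),z]\ge m$ for all $z\in G$.*

*Proof.* We may suppose that $G\neq\emptyset$. For $y\in D$ and a probability measure $\pi$ on $G$ with barycenter $(\bar p,\bar q)$, put

$$\Lambda(y,\pi)=\int[(a,y),z]\,d\pi(z)=\langle a-\bar p,y-\bar q\rangle+\frac12\iint[z,z']\,d\pi(z)\,d\pi(z').\tag{4}$$

The probability measures form a weak* compact convex set, and $\Lambda$ is affine and continuous in each variable. Let $(b,\pi)$ be a saddle point with value $m$. Then

$$\Lambda(y,\pi)\le m\le[(a,b),z],\qquad\forall y\in D,\ z\in G.$$

Taking $y=\bar q$ gives $m\ge0$. If $m=0$, the double integral in (4) vanishes. Strict monotonicity then forces $\pi$ to be a point mass at some $(p,q)\in G$. The left inequality now says that $a-p\in N_D(q)$, a contradiction. □

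## 3. Main Results

We begin with the strictly monotone form of problem (2).

**Theorem 5.** *Assume (S), and let $G\subset C\times D$ be closed. There is a strictly monotone homeomorphism of $C$ onto $D$ whose graph contains $G$ if and only if the following conditions hold:*

(r1) *no nonzero vector of $C-C$ is orthogonal to $D-D$, and no nonzero vector of $D-D$ is orthogonal to $C-C$;*

(r2) *$G$ is strictly monotone;*

(r3) *every $(p,q)\in G$ satisfies (3).*

*Proof.* Conditions (r1) and (r2) are necessary by strict monotonicity, and (r3) is necessary by Lemma 3. Assume all three. They are symmetric in $C$ and $D$.

Let $\mathcal M$ be the family of sets that contain $G$ and are maximal among the monotone subsets of $C\times D$. By Zorn's lemma, every monotone subset of $C\times D$ containing $G$ lies in a member of $\mathcal M$. Each member is closed, since its closure is monotone. By Lemma 1, it projects onto $C$ and onto $D$.

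*Step 1. For distinct $a,a'\in C$ there are $b,b'\in D$ such that $G\cup\{(a,b),(a',b')\}$ is strictly monotone.*

We first find $b$ such that

$$G_1=G\cup\{(a,b)\}\ \text{ is strictly monotone},\qquad a'-a\notin N_D(b).\tag{5}$$

If $a\in\operatorname{dom}G$, take $(a,b)\in G$ and use (r3). Otherwise, (r3) and Lemma 4 give $b_0\in D$ with $[(a,b_0),z]\ge m>0$ on $G$. Let $b_1$ minimize $\langle a'-a,\cdot\rangle$ on $D$, and put $b=(1-t)b_0+tb_1$. For small $t>0$ the set $G_1$ is strictly monotone. By (r1), the functional $\langle a'-a,\cdot\rangle$ is not constant on $D$, so $b$ does not maximize it. This proves (5).

If $a'\in\operatorname{dom}G$, take $(a',b')\in G$. Otherwise, (r3) and (5) allow us to apply Lemma 4 to $G_1$ and $a'$, which gives $b'$.

*Step 2. There is a strictly monotone mapping $g:C\to D$, possibly discontinuous, whose graph contains $G$.*

For $R\in\mathcal M$, let $O(R)$ be the set of $(x,x')\in C\times C$ such that $[z,z']>0$ for all $z,z'\in R$ with first coordinates $x,x'$. Its complement is a projection of a compact subset of $R\times R$. Hence $O(R)$ is open.

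Given $x\ne x'$, apply Step 1 to the two trisection points of the segment from $x$ to $x'$, and extend the resulting set to some $R\in\mathcal M$. Lemma 2 gives $(x,x')\in O(R)$. By the Lindelöf property, a sequence $O(R_1),O(R_2),\dots$ covers all pairs of distinct points.

Choose $g_k:C\to D$ with $G\subset\operatorname{graph}g_k\subset R_k$. Then $g=\sum_{k\ge1}2^{-k}g_k$ has the required properties.

*Step 3. The category argument.*

Fix compatible metrics on $C$ and $D$, both denoted by $d$. Let $\mathcal X$ be the closure of $\mathcal M$ in the space of nonempty compact subsets of $C\times D$ with the Hausdorff metric. Then $\mathcal X$ is a nonempty compact metric space. Every member of $\mathcal X$ is monotone, contains $G$, and projects onto both $C$ and $D$.

Let $\mathcal U_k$ consist of those $R\in\mathcal X$ for which

$$(x,y),(x',y')\in R,\quad d(x,x')\ge1/k\quad\Longrightarrow\quad\langle x-x',y-y'\rangle>0.\tag{6}$$

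Violating pairs in a convergent sequence of members of $\mathcal X$ accumulate at a violating pair in the limit. Thus $\mathcal U_k$ is open.

To prove that $\mathcal U_k$ is dense, take $R\in\mathcal M$ and put

$$R^t=\{(x,(1-t)y+tg(x)):(x,y)\in R\},\qquad0<t<1.$$

This set is monotone, contains $G$, and projects onto $C$. Moreover, $[z,z']>0$ for any two of its points with different first coordinates. Choose $S^t\in\mathcal M$ containing $R^t$. By Lemma 2, the last property passes to $S^t$, so $S^t\in\mathcal U_k$.

Along some sequence $t\to0$, the sets $S^t$ converge to some $S\in\mathcal X$. Each point of $R$ is a limit of points of $R^t$, so $R\subset S$. Maximality gives $S=R$. Hence $\mathcal U_k$ is dense.

By symmetry, the sets $\mathcal V_k$ defined by using $d(y,y')\ge1/k$ in (6) are also open and dense. Baire's theorem gives $R\in\bigcap_k(\mathcal U_k\cap\mathcal V_k)$. This set is strictly monotone and projects onto $C$ and $D$, so it is the graph of a bijection. Since the graph is compact, the bijection is a homeomorphism. □

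**Corollary 6.** *Assume (S), and suppose that $C-C$ and $D-D$ have the same closed linear span. Then there is a strictly monotone homeomorphism of $C$ onto $D$. It can be chosen to send a given $p\in C$ to a given $q\in D$ if and only if (3) holds.*

*Proof.* Condition (r1) holds. Take $G=\emptyset$ or $G=\{(p,q)\}$. □

*Remark 7.* Corollary 6 contains both classical theorems of Keller [10], neither of which was used above. Let

$$Q=\{x\in\ell^2:|x_n|\le2^{-n}\text{ for all }n\}.$$

Every infinite-dimensional compact convex subset of a Hilbert space is isometric to a set $C\subset\ell^2$ for which $C-C$ has dense span. It is therefore homeomorphic to $Q$.

To see that $Q$ is topologically homogeneous, put $D=\{y\in Q:\sum_ny_n=0\}$. This set is symmetric, and its span contains every $e_m-e_n$ and so is dense. Hence $N_D(0)=\{0\}$. If $p\in Q$ has nonnegative coordinates, then so does every vector of $N_Q(p)$, and therefore $D\cap N_Q(p)=\{0\}$. Thus some homeomorphism $Q\to D$ sends $p$ to $0$. Changes of sign give the same conclusion for every $p\in Q$.

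When no values are prescribed, the homeomorphism can be obtained from a convex function, as in optimal transport. Here the argument of [11] adapts directly.

**Proposition 8.** *Assume (S) and (r1). There are a continuous strictly convex function $F$ on $C$ and a homeomorphism $\phi$ of $C$ onto $D$ such that $\phi(x)$ is a subgradient of $F$ at $x$ for every $x\in C$.*

*Proof.* For continuous $F:C\to\mathbb R$, define $F^*(y)=\max_{x\in C}(\langle x,y\rangle-F(x))$ on $D$. Define the transform of a continuous function on $D$ in the same way. Both transforms preserve continuity and are nonexpansive in the uniform norm. Hence $\mathcal P=\{F:F^{**}=F\}$ is complete, and $F\mapsto F^*$ is an isometry of $\mathcal P$ onto the corresponding class $\mathcal P'$ on $D$.

The class $\mathcal P$ consists of the continuous suprema of affine functions with slopes in $D$, so it is convex. Let $x\ne x'$ have midpoint $c$. By (r1), there are $y,y'\in D$ with $\langle x-x',y-y'\rangle\ne0$. The function $\max\{\langle\cdot-c,y\rangle,\langle\cdot-c,y'\rangle\}$ belongs to $\mathcal P$ and satisfies the strict midpoint inequality on a neighborhood of $(x,x')$. These functions are uniformly bounded. A countable convex combination, as in Step 2 above, gives a strictly convex member of $\mathcal P$.

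Mixing with this member shows that the strictly convex functions are dense in $\mathcal P$. They form a $G_\delta$ set, since the strict midpoint inequality on $\{d(x,x')\ge1/k\}$ is an open condition. The same is true in $\mathcal P'$. Hence some $F\in\mathcal P$ is strictly convex together with $F^*$.

The maxima defining $F^*$ and $F^{**}=F$ are then attained at unique points. Thus the compact set $\{(x,y):F(x)+F^*(y)=\langle x,y\rangle\}$ is the graph of the required homeomorphism. □

We turn to strong monotonicity. From now on, topological terms refer to the norm unless stated otherwise. Averaging the inverse relation and passing to a maximal extension, as in Theorem 5, can destroy its Lipschitz bound. We replace this operation by a penalty near the boundary.

**Theorem 9.** *Let $C$ and $D$ be bodies in a real Hilbert space $H$, and let $f:C\to D$ be $\nu$-strongly monotone, not necessarily continuous. Let $0<\nu'<\nu$ and $\eta>0$. Suppose that $A\subset C$ satisfies one of the following conditions:*

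(s1) *$A=\emptyset$;*

(s2) *$\dim H<\infty$, $A$ is a compact subset of $\operatorname{int}C$, $f|_A$ is continuous, and $f(A)\subset\operatorname{int}D$.*

*Then there is a uniformly continuous $\nu'$-strongly monotone mapping $\phi$ of $C$ onto $D$ such that*

$$\phi|_A=f|_A,\qquad\sup_{x\in C}\|\phi^{-1}(f(x))-x\|\le\eta.\tag{7}$$

*Proof.* Translate $C$ and $D$ separately so that both contain the closed ball of radius $r>0$ about $0$. Let both lie in the ball of radius $M$ about $0$. Let $G$ be the graph of $f|_A$, and choose $s\in(0,1)$ with $f(A)\subset sD$. By Lemma 1, there is a monotone $f_0:C\to sD$ whose graph contains $G$.

*Step 1. An auxiliary mapping.*

We construct $h:H\to C$ with three properties. It is $\kappa$-inverse strongly monotone for some $\kappa>0$. It satisfies $h(q)=p$ for $(p,q)\in G$. Finally, for every $\rho>0$ there is $c(\rho)>0$ such that

$$\langle h(y)-h(y'),y-y'\rangle\ge c(\rho)\qquad(y,y'\in D,\ \|y-y'\|\ge\rho).\tag{8}$$

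Under (s1), take $h=(r/M)\operatorname{proj}_D$.

Under (s2), let $D_1$ be the closed ball of radius $(2+\nu')M$ about $0$. The set $\{(p,q-\nu'p):(p,q)\in G\}$ is compact and strictly monotone, and it lies in $\operatorname{int}C\times\operatorname{int}D_1$. Theorem 5 extends it to a strictly monotone homeomorphism $\Phi:C\to D_1$.

For $y\in D$, the self-map $x\mapsto\Phi^{-1}(y-\nu'x)$ of $C$ has a fixed point by Brouwer's theorem. Thus $h=(\Phi+\nu'I)^{-1}$ is defined on $D$. There it is injective and $\nu'$-inverse strongly monotone, and it takes the prescribed values. Compactness gives (8). Extend $h$ to $H$ by Lemma 1.

*Step 2. A complete space of inverse mappings.*

Let $\mathcal F$ consist of the mappings $\psi$ of $D$ onto $C$ that satisfy $\psi(q)=p$ for $(p,q)\in G$ and are $\mu$-inverse strongly monotone for some $\mu>\nu'$. By Lemma 1, $f^{-1}$ extends to a member $\psi_0$ of $\mathcal F$.

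Let $\mathcal Y$ be the uniform closure of $\mathcal F$. It is a complete metric space. Its members are $\nu'$-inverse strongly monotone, take the prescribed values, and have dense range in $C$.

Let $\mathcal W_\rho$ consist of those $\psi\in\mathcal Y$ for which $\langle\psi(y)-\psi(y'),y-y'\rangle$ has a positive lower bound on the pairs with $\|y-y'\|\ge\rho$. Since $D$ is bounded, $\mathcal W_\rho$ is open. Steps 3–5 prove that it is dense.

*Step 3. Making room at the boundary.*

Let $\psi\in\mathcal F$ have constant $\mu$. Choose a right inverse $g:C\to D$ of $\psi$ whose graph contains $G$. It is $\mu$-strongly monotone. For $0<t<1$, the mapping $g_t=(1-t)g+tf_0$ is $(1-t)\mu$-strongly monotone, its graph contains $G$, and

$$g_t(C)\subset(1-\sigma)D,\qquad\sigma=t(1-s).$$

By Lemma 1, $g_t^{-1}$ has a $(1-t)\mu$-inverse strongly monotone extension $\psi_t:H\to C$.

Fix $y\in D$, and let $a$ be the midpoint of $x=\psi(y)$ and $\psi_t(y)$. Since $\psi(g(a))=\psi_t(g_t(a))=a$, we have

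$$\langle y-g(a),x-a\rangle\ge\mu\|x-a\|^2,\qquad\langle y-g_t(a),a-x\rangle\ge0.$$

Adding gives $\mu\|x-a\|\le\|g_t(a)-g(a)\|\le2Mt$. Thus $\psi_t\to\psi$ uniformly on $D$ as $t\to0$.

It is therefore enough to approximate the restriction to $D$ of a $\mu$-inverse strongly monotone $\psi:H\to C$, with $\mu>\nu'$, such that for some $\sigma\in(0,1)$,

$$\psi((1-\sigma)D)=C,\qquad q\in(1-\sigma)D\ \text{ and }\ \psi(q)=p\quad\text{for }(p,q)\in G.\tag{9}$$

*Step 4. A perturbation that remains onto.*

Fix $\gamma>0$ with $\mu_1:=(\mu^{-1}+2\gamma)^{-1}>\nu'$. For small $\varepsilon>0$, put

$$\delta=\varepsilon^{2/3},\qquad D_\delta=(1-\delta)D,\qquad\chi=(1-\varepsilon)\psi+\varepsilon h+\gamma(I-\operatorname{proj}_{D_\delta}).$$

Assume that $\varepsilon\le\gamma\kappa$ and $\delta\le\sigma/2$. Then $\chi$ is $\mu_1$-inverse strongly monotone, $\chi(D_\delta)\subset C$, and $\chi(q)=p$ for $(p,q)\in G$. Since $\chi-\gamma I$ is bounded, $\chi$ maps $H$ onto $H$.

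We claim that $\chi^{-1}(C)\subset D$ for small $\varepsilon$. Suppose that $\chi(y)\in C$, and put $w=y-\operatorname{proj}_{D_\delta}y$. By (9), there is $y_0\in(1-\sigma)D$ with $\psi(y_0)=\chi(y)$. Monotonicity of $\psi$ gives

$$0\le\langle\psi(y)-\chi(y),y-y_0\rangle=\varepsilon\langle\psi(y)-h(y),y-y_0\rangle-\gamma\langle w,y-y_0\rangle.\tag{10}$$

The ball of radius $\sigma r/2$ about $y_0$ lies in $D_\delta$, and $w$ is normal to $D_\delta$ at $y-w$. Hence $\langle w,y-y_0\rangle\ge\|w\|(\|w\|+\sigma r/2)$. Also $\|y-y_0\|\le\|w\|+2M$. From (10),

$$\|w\|\le\frac{2M\varepsilon}{\gamma}\cdot\frac{\|w\|+2M}{\|w\|+\sigma r/2}\le\frac{8M^2\varepsilon}{\gamma\sigma r}.$$

For small $\varepsilon$ the last expression is at most $\delta r$. Then $y\in D_\delta+\delta D=D$, which proves the claim.

By Lemma 1, the restriction of $\chi$ to $\chi^{-1}(C)$ extends to a $\mu_1$-inverse strongly monotone mapping $\tilde\psi:D\to C$. This mapping is onto and belongs to $\mathcal F$. Moreover,

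$$\tilde\psi=(1-\varepsilon)\psi+\varepsilon h\quad\text{on }D_\delta.\tag{11}$$

Both $\psi$ and $\tilde\psi$ are $1/\nu'$-Lipschitz. Comparing their values at $y$ and $(1-\delta)y$ gives

$$\sup_{y\in D}\|\tilde\psi(y)-\psi(y)\|\le2M\varepsilon+2M\delta/\nu'.\tag{12}$$

*Step 5. The perturbation belongs to $\mathcal W_\rho$.*

Let $y,y'\in D$ and $\xi=y'-y$, with $\|\xi\|\ge\rho$. The points

$$v=(1-\delta)(y+\xi/3),\qquad v'=(1-\delta)(y+2\xi/3)$$

belong to $D_\delta$. Each of $v-y$ and $y'-v'$ differs from $\xi/3$ by a vector of norm at most $\delta M$. Let $u$ be either $\tilde\psi(v)-\tilde\psi(y)$ or $\tilde\psi(y')-\tilde\psi(v')$. Inverse strong monotonicity gives

$$\langle u,\xi\rangle\ge3\bigl(\nu'\|u\|^2-\delta M\|u\|\bigr)\ge-\frac{3\delta^2M^2}{4\nu'}.$$

The vector $v'-v=(1-\delta)\xi/3$ has norm at least $\rho/6$. By (8) and (11), $\langle\tilde\psi(v')-\tilde\psi(v),\xi\rangle\ge3\varepsilon c(\rho/6)$. Adding the three estimates, we obtain

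$$\langle\tilde\psi(y')-\tilde\psi(y),y'-y\rangle\ge3\varepsilon\,c(\rho/6)-\frac{3M^2}{2\nu'}\,\varepsilon^{4/3}.$$

The right side is independent of $y,y'$ and is positive for small $\varepsilon$. Together with (12), this proves that $\mathcal W_\rho$ is dense.

*Step 6. Conclusion.*

By Baire's theorem, there is $\psi\in\bigcap_k\mathcal W_{1/k}$ within distance $\eta$ of $\psi_0$. Since $D$ is bounded, $\|\psi(y)-\psi(y')\|$ has a positive lower bound on $\{\|y-y'\|\ge1/k\}$ for each $k$. Thus $\psi$ is injective and its inverse is uniformly continuous. Completeness of $D$ shows that $\psi(D)$ is closed. Being dense in $C$, it equals $C$. The mapping $\phi=\psi^{-1}$ is $\nu'$-strongly monotone and satisfies (7). □

In finite dimensions, with $D=C$, the mappings just constructed are admissible.

**Corollary 10.**

(a) *For any two bodies $C,D\subset H$, there is a uniformly continuous strongly monotone mapping of $C$ onto $D$. The supremum of the constants of such mappings equals the supremum over all strongly monotone mappings of $C$ into $D$.*

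(b) *Let $C$ be a body in $\mathbb R^n$ and let $A\subset\operatorname{int}C$ be compact. A continuous mapping $f:A\to\operatorname{int}C$ extends to an admissible transformation of $C$ if and only if it is strongly monotone.*

(c) *For such $C$, a nonempty compact set $\Delta\subset\operatorname{int}C$ equals $VI(B,\phi,C)$ for some admissible $\phi$ and some inverse strongly $\phi$-monotone $B$ if and only if a continuous strongly monotone mapping carries $\Delta$ onto a convex set.*

*Proof.* (a) A homothety with small positive ratio maps $C$ into $D$. Both assertions now follow from Theorem 9.

(b) Necessity is clear. Let $f$ be $\nu$-strongly monotone, and choose $r,M,s$ as in the preceding proof, with $D=C$. Take $\lambda\in(0,\nu]$ with $s+2\lambda M/r\le1$. Then $f-\lambda I$ is monotone on $A$, with values in $(s+\lambda M/r)C$. Extend it by Lemma 1 and add $\lambda I$. The result is a $\lambda$-strongly monotone extension $C\to C$ of $f$, to which Theorem 9 applies.

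(c) The set $\phi(VI(B,\phi,C))$ is the solution set of the ordinary variational inequality for the continuous monotone mapping $B\circ\phi^{-1}$ on $C$. It is therefore convex.

Conversely, after scaling and translating the given mapping, we may assume that its convex image $K$ lies in $\operatorname{int}C$. Extend the mapping to an admissible $\phi$ by (b), and put $B=(I-\operatorname{proj}_K)\circ\phi$. Then $B$ is $1$-inverse strongly $\phi$-monotone and vanishes exactly on $\Delta$. Choosing $\phi(v)=\operatorname{proj}_K\phi(x)$ in (1) shows that every solution is a zero of $B$. □

For example, let $\Delta\subset\operatorname{int}C$ be the graph of an $L$-Lipschitz mapping from a compact convex subset of $\mathbb R^k$ into $\mathbb R^{n-k}$. The projection onto $\mathbb R^k\times\{0\}$ is $(1+L^2)^{-1}$-strongly monotone on $\Delta$. So $\Delta$ is a solution set of (1), whatever the shape of $C$.

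The remaining examples show that the conclusions cannot be strengthened in three natural ways.

*Example 11 (one cannot take $\nu'=\nu$ in Theorem 9).* Let $C=[0,1]^2$ and $D=\{y:0\le y_1\le1,\ 0\le y_2\le1+y_1\}$. The inclusion $C\subset D$ is $1$-strongly monotone. Let $\phi:C\to D$ be continuous and $1$-strongly monotone.

Along each horizontal chord, $\phi_1(x)-x_1$ is nondecreasing, nonnegative at the left end, and nonpositive at the right end. Hence $\phi_1(x)=x_1$. The function $u(x)=\phi_2(x)-x_2$ then satisfies $(u(x)-u(x'))(x_2-x_2')\ge0$ for all $x,x'\in C$. By continuity, $u$ depends only on $x_2$. Thus $\phi(C)$ is a rectangle and differs from $D$.

*Example 12 (compactness cannot be dropped from Theorem 5, and weak continuity cannot be added to Theorem 9).* In $\mathbb R\times\ell^2$, consider the congruent bodies

$$C=\{(s,u):\|u\|\le s\le1\},\qquad D=\{(t,v):\|v\|\le1-t\le1\}.$$

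Let $\phi$ be a strictly monotone mapping of $C$ onto $D$. If $p=(s,u)\in C$ and $\|u\|=s>0$, then $n=(-1,u/s)\in N_C(p)$. Write $\phi(p)=(t,v)$. The point $\phi(p)+tn=(0,v+tu/s)$ belongs to $D$, so Lemma 3 gives $t=0$.

Such points $p$ are weakly sequentially dense in $C$. If $\phi$ were weakly sequentially continuous, its first coordinate would vanish on all of $C$, contrary to $\phi(C)=D$.

*Example 13 (interior points cannot be dropped from Theorem 9, and strong monotonicity cannot be added to Theorem 5).* With $Q$ as in Remark 7, let

$$C=[\tfrac12,1]\times\tfrac12Q,\qquad D=\{(t,v):0\le t\le1,\ v\in tQ\}.$$

These compact convex sets satisfy (r1), and the inclusion $C\subset D$ is $1$-strongly monotone. Suppose that $\phi:C\to D$ is continuous and $\nu$-strongly monotone, and that $\phi(p)=(0,0)$ for some $p$.

Obtain $x_n^\pm$ from $p$ by replacing its $n$th $\ell^2$-coordinate by $\pm2^{-n-1}$. Then $x_n^\pm\to p$, so the first coordinates $t_n^\pm$ of $\phi(x_n^\pm)$ tend to zero. The $n$th $\ell^2$-coordinates of the two images differ by at least $\nu2^{-n}$, by strong monotonicity. They differ by at most $(t_n^++t_n^-)2^{-n}$, by the definition of $D$. This is impossible for large $n$, so $\phi$ is not onto.

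Two cases of (2) are not settled here: prescribed boundary values for strongly monotone homeomorphisms, and a characterization of the infinite-dimensional pairs admitting a bijection that is both strongly monotone and weakly continuous.
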